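\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{\textbf{Passivity-Based Accelerated Convex Optimisation\\ under Persistent Gradient Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study extends the convergence rate bound of the passivity-based method of Cho and Shin to gradients with persistent errors of unknown size $\delta$. Let $R$ and $D$ be the initial and the largest distance to a minimiser. A nonlinear passive generator gives the bound $R^2/(2\gamma(t))+38\delta D$ at all times, for any prescribed rate $\gamma$. It needs no knowledge of $\delta$, $R$, $D$ or the optimal value, and the error floor $\delta D$ has the optimal order. The floors available to linear dynamics are then determined exactly. For a slowly growing function $\ell$, a linear optimiser of bounded gain can combine the rate $R^2/t^2$ with the floor $\delta D\,\ell(D/\delta)$ if and only if $\int_1^\infty d\rho/(\rho\ell(\rho))<\infty$. Nonlinearity is therefore necessary for the optimal floor. In discrete time, the nonlinear design gives the bound $2LR^2/k^2+38\delta D$ for $L$-smooth objectives with one gradient per step.
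\end{abstract}

\section{Introduction}
Continuous-time models have become a standard tool for studying acceleration since the derivation of Nesterov's equation in \cite{Su}. Cho and Shin \cite{Cho} combined the dilated coordinates of \cite{Suh} with the dissipativity analysis of \cite{Lessard} to obtain a design method. Their main result is that a passive linear generator, placed in a loop with a dilation factor $\gamma$, guarantees $f(\theta(t))-f_*\le E/\gamma(t)$ for a constant $E$ when gradients are exact. Their Remark 1 leaves two requirements to the designer: the loop must be realisable without knowing the minimiser, and it should tolerate noisy gradients. The second requirement fails for their main example, Nesterov's equation. Indeed, the unbounded function $\theta=\frac{\delta}{8}t\sin t$ solves
\[
\ddot\theta+\frac3t\dot\theta+\theta=\frac{\delta}{8}\left(5\cos t+\frac{3\sin t}{t}\right),
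\]
although the right-hand side never exceeds $\delta$ in magnitude.

The known remedies need either decaying errors or prior information. The $1/t^2$ rate survives errors $d$ with $\int t\|d(t)\|\,dt<\infty$ \cite{ACPR}; see \cite{AFK} for related results with Hessian damping. Resetting the clock restores robustness \cite{Poveda}, but restricts the $1/t^2$ bound for general convex objectives to a finite window. In discrete time, errors do not accumulate if the method projects onto a known compact set containing a minimiser \cite{dAspremont}. On unbounded domains, the bound of \cite{Vasin} contains the growing term $k\delta^2/L$, which is controlled by a stopping rule that depends on $\delta$. The recent survey \cite{Berahas} regards it as unclear whether an accelerated method with constant step size can be shown to converge to a prescribed accuracy under non-diminishing errors. Accumulation is unavoidable in the oracle model of \cite{DGN}, but that model is broader than additive gradient errors.

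We meet both requirements of \cite{Cho} without such prior information. Theorem \ref{Thm:NL} retains the rate $1/\gamma$ and adds an error floor of optimal order, uniformly in time. Theorems \ref{Thm:L} and \ref{Thm:N} show exactly how much is lost by keeping the dynamics linear, as in \cite{Cho}. For example, together with the rate $1/t^2$, a floor of order $\delta\log^{b}(1/\delta)$ is attainable for $b>1$ and impossible for $b\le1$. Theorem \ref{Thm:D} transfers the nonlinear design to an explicit algorithm, so the acceleration does not come from a rescaling of time.

Several ingredients have precedents. A leakage that acts only outside a ball of known radius is the switching $\sigma$-modification of adaptive control \cite{Ioannou}. The largest distance travelled serves as a proxy for $R$ in \cite{DoG}. An inequality comparing the accelerated state with the distance travelled appears, for exact gradients, in \cite{Kong}. Momentum variables with geometrically spaced damping are used in \cite{Lucas,Yarotsky}, and lower bounds based on the dependence of the iterates on the curvature of a quadratic are used in \cite{Arjevani}.

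\section{Preliminaries}
This section fixes the error model and the classes of dynamics under study.

\subsection{Convex Optimisation with Gradient Errors}
Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with a minimiser $\theta_*$ and minimum $f_*$. The Bregman divergence $D_f(p,\theta)=f(p)-f(\theta)-\langle\nabla f(\theta),p-\theta\rangle$ is nonnegative. An optimiser starts at $\theta_0$ and measures only
\[
\nabla f(\theta(t))+d(t),\qquad \|d(t)\|\le\delta ,
\]
where $d$ is measurable. All estimates are pathwise, so $d$ may be chosen adversarially. We write
\[
\tilde\theta=\theta-\theta_*,\qquad F=f(\theta)-f_*,\qquad q_*=\theta_*-\theta_0,\qquad R=\|q_*\| .
\]

\subsection{Stability and Passivity}
A system with input $u$ and output $y$ is passive if $\dot V\le\langle u,y\rangle$ for some storage function $V\ge0$. The generators of \cite{Cho} have the form $\dot x=Ax+Bu$, $y=B^TPx$, with $P>0$ and $A^TP+PA<0$. We take any such single-input system with $B\neq0$ and apply it to each of the $n$ coordinates. After changing the state to $P^{1/2}x$ and multiplying $A$ and $B$ by positive constants, we have
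\begin{equation}\label{Eq:AB}
y=B^Tx,\qquad B^TB=I_n,\qquad A+A^T\le-2I .
\end{equation}
Then $\|e^{At}\|\le e^{-t}$ and $a\triangleq\|A\|\ge1$. The simplest example is $A=-I_n$, $B=I_n$.

\subsection{Linear Optimisers and Gauges}
\begin{defn}[Linear Optimiser]\label{Defn:lin}
An optimiser is linear if its trajectories satisfy
\[
\theta(t)=\theta_0-\int_0^th(t,s)\left[\nabla f(\theta(s))+d(s)\right]ds
\]
for a fixed continuous real kernel with $|h(t,s)|\le\kappa(1+t-s)$ for some $\kappa\ge1$.
\end{defn}

This class allows time variation and unlimited memory, and does not require passivity. It contains gradient flow, the heavy ball equation, and Nesterov's equation with or without constant Hessian damping. The bound on $h$ says that the gain is bounded. Without it, any rate could be obtained by speeding up the clock of gradient flow.

\begin{defn}[Gauge]
A gauge is a nondecreasing function $\ell:[1,\infty)\to[1,\infty)$ such that $\ell(1)=1$ and $\rho^{-1/4}\ell(\rho)$ is nonincreasing.
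\end{defn}

Gauges are continuous and satisfy $\ell(\rho)\le\rho^{1/4}$. The condition that will matter is
\begin{equation}\label{Eq:Osgood}
\int_1^\infty\frac{d\rho}{\rho\,\ell(\rho)}<\infty .
\end{equation}
The gauge $\ell(\rho)=(1+\frac1{4b}\log\rho)^b$ with $b>0$ satisfies Eq. \eqref{Eq:Osgood} exactly when $b>1$.

\section{Passivity-Based Design of Robust Optimisers}
\subsection{Generic Method}
Let $\gamma\in C^1[0,\infty)$ satisfy $\gamma(0)=0$ and $\dot\gamma(t)>0$ for $t>0$. A dilation factor of \cite{Cho} is brought to this form by subtracting its initial value. We use the loop of \cite{Cho} with $\alpha=\dot\gamma$, and centre the dilation at the known point $\theta_0$:
\begin{equation}\label{Eq:loop}
u=-\alpha\left[\nabla f(\theta)+d\right],\qquad y=\mathcal G[u],\qquad \dot v=\alpha y,\qquad \theta=\theta_0+\frac v\gamma .
\end{equation}
Both $v$ and the state of the generator $\mathcal G$ start at zero, so the loop is realisable. Note that $\theta(t)-\theta_0$ is a weighted mean of $y$ over $[0,t]$.

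Fix any $p\in\mathbb R^n$ and put $q=p-\theta_0$. Since $\gamma\dot\theta=\alpha[y-(\theta-\theta_0)]$, we have
\begin{equation}\label{Eq:balance}
\frac{d}{dt}\Big(\gamma\left[f(\theta)-f(p)\right]\Big)=-\langle u+\alpha d,\,y-q\rangle-\alpha D_f(p,\theta).
\end{equation}

For both generators below, the loop is a causal integral equation whose integrand is continuous in the trajectory and bounded on bounded sets. By Schauder's theorem a local solution exists, and it can be continued as long as it remains bounded. Our statements apply to every solution. Differential relations are understood to hold almost everywhere.

\subsection{Particular Case: Nonlinear Generator}
Choose any $r_0>0$ and define the nondecreasing radius
\[
r(t)=\max\Big\{r_0,\ 4\max_{s\le t}\|\theta(s)-\theta_0\|\Big\}.
\]
The constant $r_0$ only prevents division by zero, and it can be arbitrarily small. Consider the generator
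\begin{equation}\label{Eq:NL}
\dot x=-\mu x+u,\qquad y=x,\qquad \mu=\frac{\|u\|\max\{\|x\|-r,\,0\}}{2r^2}.
\end{equation}
This is the first-order generator of \cite{Cho} with a state-dependent leakage $\mu\ge0$. It is passive with storage $\frac12\|x\|^2$.

Whenever $\|x\|\ge2r$, we have $\frac{d}{dt}\|x\|\le\|u\|-\mu\|x\|\le0$. Since $r$ is nondecreasing, it follows that
\begin{equation}\label{Eq:x2r}
\|x(t)\|\le2r(t)\qquad\text{for all }t .
\end{equation}
Hence $\dot r\le4\|\dot\theta\|\le9r\alpha/\gamma$ for $t>0$, and solutions exist for all time. Adding $\frac{d}{dt}\frac12\|x-q\|^2$ to Eq. \eqref{Eq:balance} and integrating gives, for every $p$,
\begin{equation}\label{Eq:key}
\gamma(t)\left[f(\theta(t))-f(p)\right]+\frac12\|x(t)-q\|^2+\int_0^t\mu\langle x,x-q\rangle\,ds
\le\frac12\|q\|^2+\int_0^t\alpha\|d\|\,\|x-q\|\,ds .
\end{equation}

The integrand on the left is nonnegative at every time at which $r\ge\|q\|$. The difficulty is that $r$ may be much smaller than $R$, so the leakage may oppose the motion towards $\theta_*$. The proof below shows that the leakage cannot switch on before the objective has reached the error floor.

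\begin{thm}[Optimal Error Floor]\label{Thm:NL}
The optimiser given by Eqs. \eqref{Eq:loop} and \eqref{Eq:NL} has the following properties for every $D\ge r_0$.
\begin{enumerate}[label=(\roman*)]
\item If $\|\tilde\theta\|\le D$ on $[0,t]$, then
\begin{equation}\label{Eq:main}
f(\theta(t))-f_*\le\frac{R^2}{2\gamma(t)}+38\,\delta D .
\end{equation}
\item If $D\ge2R$ and $f-f_*>38\delta D$ on the sphere $\|\theta-\theta_*\|=D$, then $\|\tilde\theta(t)\|<D$ for all $t$. Thus Eq. \eqref{Eq:main} holds for all $t>0$.
\item If $\|\tilde\theta\|\le D$ on $[0,\infty)$, then there is a constant $E_0$, depending on the trajectory, such that
\[
f(\theta(t))-f_*\le\frac1{\gamma(t)}\left(E_0+30D\int_0^t\alpha\|d\|\,ds\right)\qquad\text{for all }t>0 .
\]
\item If $d=0$, then $\mu=0$ at all times. For $\gamma=t^2/4$ the trajectory then solves $\ddot\theta+\frac3t\dot\theta+\nabla f(\theta)=0$.
\end{enumerate}
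\end{thm}

\begin{proof}
(i) Let $t_1\in(0,\infty]$ be the first time at which $\|x\|=r$. For $t\le t_1$ we have $\mu=0$ and $\|x\|\le r$, so Eq. \eqref{Eq:key} with $p=\theta_*$ gives
\begin{equation}\label{Eq:before}
F(t)\le\frac{R^2}{2\gamma(t)}+\delta\left(r(t)+R\right).
\end{equation}

Suppose that $t_1<\infty$, and write $\bar\theta$, $\bar r$, $\bar\gamma$ for the values of $\theta$, $r$, $\gamma$ at $t_1$. We apply Eq. \eqref{Eq:key} three times. First, take $t=t_1$ and $p=\bar\theta$, so that $\|q\|\le\bar r/4$. The objective values cancel, and
\[
\tfrac14\bar r^2\le\tfrac12\|x(t_1)\|^2-\langle x(t_1),q\rangle\le\tfrac54\delta\bar\gamma\bar r .
\]
Second, take $t=t_1$ and $p=\theta_*$. This gives $\bar\gamma F(t_1)\le\bar rR+\delta\bar\gamma(\bar r+R)$. The two inequalities imply
\begin{equation}\label{Eq:switch}
\bar r\le5\delta\bar\gamma,\qquad f(\bar\theta)-f_*\le\delta(6R+\bar r).
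\end{equation}
Third, take any $t\ge t_1$ and $p=\bar\theta$. The leakage integral is nonnegative, because $\mu=0$ before $t_1$ and $r\ge\|q\|$ afterwards. By Eqs. \eqref{Eq:x2r} and \eqref{Eq:switch},
\[
f(\theta(t))-f(\bar\theta)\le\frac{\bar r^2}{32\bar\gamma}+\frac94\delta r(t)\le3\delta r(t).
\]
Consequently,
\begin{equation}\label{Eq:after}
F(t)\le\delta\left(6R+4r(t)\right)\qquad\text{for }t\ge t_1 .
\end{equation}
If $\|\tilde\theta\|\le D$ on $[0,t]$, then $R\le D$ and $r(t)\le8D$. Eq. \eqref{Eq:main} now follows from Eqs. \eqref{Eq:before} and \eqref{Eq:after}.

(ii) Suppose that $\|\tilde\theta\|$ first reaches $D$ at time $t$. If $t\ge t_1$, then Eq. \eqref{Eq:after} gives $F(t)\le38\delta D$, contrary to the hypothesis. If $t<t_1$, put $M=\max_{s\le t}\|x(s)-q_*\|$. Eq. \eqref{Eq:key} with $p=\theta_*$ gives $M^2\le R^2+2\delta\gamma(t)M$, so $M\le R+2\delta\gamma(t)$. Since $\tilde\theta(t)$ is a weighted mean of $x-q_*$, we have $D\le M$, and hence $D\le4\delta\gamma(t)$. Eq. \eqref{Eq:before} then gives $F(t)\le\frac12\delta D+9\delta D$, which is again a contradiction.

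(iii) Let $r_\infty=\lim_{t\to\infty} r(t)\le8D$, and choose $T$ with $r(T)\ge r_\infty/2$. For a given $t$, take
\[
p=(1-\tau)\theta(t)+\tau\theta_*,\qquad \tau=\frac{r_\infty}{r_\infty+4R}.
\]
Then $\|q\|\le r_\infty/4+\tau R\le r_\infty/2$, so the leakage integrand is nonnegative after $T$. Convexity gives $f(\theta(t))-f(p)\ge\tau F(t)$. Therefore Eq. \eqref{Eq:key} yields
\[
\tau\gamma(t)F(t)\le r_\infty\left(\frac{r_\infty}8+\frac12\int_0^T\mu\|x\|\,ds+\frac52\int_0^t\alpha\|d\|\,ds\right).
\]
The claim follows since $r_\infty/\tau=r_\infty+4R\le12D$.

(iv) For $\delta=0$, Eq. \eqref{Eq:switch} contradicts $\bar r\ge r_0$, so $t_1=\infty$. For $\gamma=t^2/4$, substitute $x=\theta-\theta_0+\frac t2\dot\theta$ into $\dot x=-\frac t2\nabla f(\theta)$.
\end{proof}

The hypothesis of (ii) involves only the problem data. If the set of minimisers is bounded, it holds for any sufficiently large $D$ once $\delta$ is small enough. If $f$ grows superlinearly, a suitable $D$ exists for every $\delta$. When $\gamma\to\infty$, part (iii) shows that $f(\theta(t))\to f_*$ whenever $d(t)\to0$, however slowly.

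\begin{rem}\label{Rem:opt}
The floor has the best possible order. Consider any deterministic optimiser that uses only the measured gradient and guarantees $F\le CR^2/\gamma$, with $\gamma\to\infty$, for exact gradients. Take $n=1$, $\theta_0=0$ and $d=\delta$. For $f=\frac{\delta}{2R}(\theta-R)^2$, the measurement is the exact gradient of $\frac{\delta}{2R}\theta^2$. The optimiser must therefore stay at $0$, where $D=R$ and $F=\delta D/2$. Moreover, $D$ cannot be replaced by $R$ when $\delta$ is unknown. For $f=\frac12\omega^2\theta^2$ we have $R=0$, but the optimiser must converge to $-\delta/\omega^2$.
\end{rem}

\subsection{Particular Case: Linear Generator}
We now ask how close a linear generator can come to Eq. \eqref{Eq:main}. Take $\gamma=t^2/4$ and $\alpha=t/2$. Let $\ell$ be a gauge satisfying Eq. \eqref{Eq:Osgood}, and define
\[
\lambda_j=2^{1-j},\qquad c_j=\frac{c}{\ell(1/\lambda_j)}\quad(j\ge1),\qquad c_0=1-\sum_{j\ge1}c_j .
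\]
The series converges by Eq. \eqref{Eq:Osgood}. Choose $c>0$ so small that $a(1-c_0)\le\frac12$. Then $c_0\ge\frac12$, and $c_0$ can be made arbitrarily close to $1$. We connect an integrator in parallel with slowed copies of the generator in Eq. \eqref{Eq:AB}:
\begin{equation}\label{Eq:bank}
\dot x_0=u,\qquad \dot x_j=\lambda_jAx_j+Bu\quad(j\ge1),\qquad y=c_0x_0+\sum_{j\ge1}c_jB^Tx_j .
\end{equation}
This system is time-invariant and passive, with storage $\frac12\sum_{j\ge0}c_j\|x_j\|^2$. The $x_j$ and $\dot x_j$ are locally bounded uniformly in $j$, which justifies termwise differentiation. The impulse response of each coordinate is a scalar function $g$ with $|g|\le1$. Hence the loop is a linear optimiser, with
\[
h(t,s)=\frac{s}{t^2}\int_s^t\tau g(\tau-s)\,d\tau,\qquad |h(t,s)|\le t-s .
\]

The following lemma shows that the slow copies follow the integrator. Dissipation in one copy will therefore control the energy stored in all slower ones.

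\begin{lem}\label{Lem:follow}
If $\|\int_0^sy\,d\tau\|\le Y$ for all $s\le t$, then $\|x_j(t)-Bx_0(t)\|\le4a^2\lambda_jY$ for all $j\ge1$.
\end{lem}

\begin{proof}
Put $\xi_j(s)=\int_0^sx_j\,d\tau$, $e_j=\xi_j-B\xi_0$ and $N=\max_{[0,t]}\|\xi_0\|$. Integrating Eq. \eqref{Eq:bank} gives
\[
\dot e_j=x_j-Bx_0=\lambda_jA\xi_j=\lambda_jAe_j+\lambda_jAB\xi_0 .
\]
Variation of constants yields $\|e_j\|\le aN$ on $[0,t]$. Since $\int_0^sy\,d\tau=\xi_0+\sum_{j\ge1}c_jB^Te_j$, we get $N\le Y+a(1-c_0)N$, so $N\le2Y$. Thus $\|\xi_j\|\le(1+a)N\le4aY$, and the claim follows from $x_j-Bx_0=\lambda_jA\xi_j$.
\end{proof}

\begin{thm}[Attainable Floors]\label{Thm:L}
There is a constant $C_*$, depending only on $a$ and $c$, such that the optimiser given by Eqs. \eqref{Eq:loop} and \eqref{Eq:bank} has the following property. If $D\ge\delta>0$ and $\|\tilde\theta\|\le D$ on $[0,T]$, then
\begin{equation}\label{Eq:linbound}
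f(\theta(t))-f_*\le\frac{2R^2}{c_0t^2}+C_*\,\delta D\,\ell(D/\delta)\qquad\text{for }0<t\le T .
\end{equation}
The condition on the trajectory holds for every $T$ if $D\ge2R$ and $f-f_*>C_*\delta D\,\ell(D/\delta)$ on the sphere $\|\theta-\theta_*\|=D$.
\end{thm}

\begin{proof}
Throughout, $C$ denotes constants depending only on $a$ and $c$. Define
\[
w_0=\frac{x_0-q_*/c_0}{\alpha},\qquad w_j=\frac{x_j}{\alpha}\quad(j\ge1),\qquad \bar w=c_0w_0+\sum_{j\ge1}c_jB^Tw_j .
\]
In these variables the loop reads
\begin{equation}\label{Eq:w}
\dot\theta=\bar w-\frac2t\tilde\theta,\qquad
\dot w_0=-\frac{w_0}t-(\nabla f+d),\qquad
\dot w_j=\lambda_jAw_j-\frac{w_j}t-B(\nabla f+d).
\end{equation}
Put $K=\frac12\sum_{j\ge0}c_j\|w_j\|^2$, $\Delta=\sum_{j\ge1}c_j\lambda_j\|w_j\|^2$ and $E=F+K$. Then $\|\bar w\|\le\sqrt{2K}$ and $\|w_0\|\le2\sqrt K$. Using $\langle\nabla f,\tilde\theta\rangle\ge F$ and Eq. \eqref{Eq:AB}, we obtain
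\begin{equation}\label{Eq:Edot}
\dot E\le-\frac2tE-\Delta+\delta\sqrt{2K}.
\end{equation}

\emph{Early times.} Eq. \eqref{Eq:Edot} gives $\frac{d}{dt}(t^2E)\le\delta t\sqrt{2t^2E}$, and $t^2E\to2R^2/c_0$ as $t\to0$. Integrating this inequality, and then the identity $\frac{d}{dt}(t^2\tilde\theta)=t^2\bar w$, yields
\begin{equation}\label{Eq:early}
\sqrt{2E(t)}\le\frac{2R}{\sqrt{c_0}\,t}+\frac{\delta t}2,\qquad \|\tilde\theta(t)\|\le\sqrt2R+\frac{\delta t^2}8 .
\end{equation}
In particular, solutions exist for all time.

Let $\rho=D/\delta\ge1$. Since $\ell(\rho)\le\rho$, there is an index $j\ge1$ such that $\lambda=\lambda_j$ satisfies $\ell(\rho)/\rho\le\lambda^2<4\ell(\rho)/\rho$. Then $1/\lambda\le\rho$, so $c_j\ge c/\ell(\rho)$. With $\epsilon=c_j\lambda/6$, it follows that
\begin{equation}\label{Eq:Phi}
\delta D\le\Phi\triangleq\lambda^2D^2+\frac{\delta^2}{\epsilon^2}\le C\delta D\,\ell(\rho).
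\end{equation}
As $R\le D$, Eq. \eqref{Eq:early} gives $E(t)\le2R^2/(c_0t^2)+C\Phi$ for $t\le1/\lambda$. In particular, $E(1/\lambda)\le C\Phi$.

\emph{Late times.} Let $1/\lambda\le t\le T$. From $y=\theta-\theta_0+\frac t2\dot\theta$ we obtain
\[
\int_0^sy\,d\tau=\frac s2\left(\theta(s)-\theta_0\right)+\frac12\int_0^s(\theta-\theta_0)\,d\tau .
\]
Lemma \ref{Lem:follow} therefore applies with $Y=2Dt$. For $i\ge j$ it gives
\[
\|w_i-Bw_0\|\le16a^2\lambda D+\frac{2R}{c_0t}\le20a^2\lambda D .
\]
Hence $\|w_i\|\le\|w_j\|+40a^2\lambda D$ for $i=0$ and for all $i\ge j$. The remaining indices have $\lambda_i\ge\lambda$, so
\begin{equation}\label{Eq:K}
K\le\frac12\sum_{1\le i<j}c_i\|w_i\|^2+\|w_j\|^2+C\lambda^2D^2\le\frac{\Delta}{6\epsilon}+C\Phi .
\end{equation}
To control $F$, we use the cross term $S=\langle\tilde\theta,w_0\rangle$, as is usual for damped oscillators. It satisfies $|S|\le2D\sqrt K$, and Eq. \eqref{Eq:w} gives
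\begin{equation}\label{Eq:S}
\dot S=\langle\bar w,w_0\rangle-\frac3tS-\langle\nabla f+d,\tilde\theta\rangle
\le3K+6\lambda D\sqrt K-F+\delta D\le4K-F+10\Phi .
\end{equation}
Let $W=E+\epsilon S$. Combining Eqs. \eqref{Eq:Edot}, \eqref{Eq:K} and \eqref{Eq:S} with $\delta\sqrt{2K}\le\epsilon K+\delta^2/(2\epsilon)$, we find
\[
\dot W\le-\epsilon E+C\epsilon\Phi,\qquad |W-E|\le\tfrac12E+2\Phi .
\]
Thus $\dot W\le-\frac23\epsilon(W-C\Phi)$. Since $W(1/\lambda)\le C\Phi$, we conclude that $W\le C\Phi$, and hence $E\le C\Phi$, on $[1/\lambda,T]$. Together with Eq. \eqref{Eq:Phi}, this proves Eq. \eqref{Eq:linbound}. It also shows that $F\le C_*\delta D\,\ell(\rho)$ on $[1/\lambda,T]$.

\emph{Confinement.} If $D\ge2R$ and $t\le1/\lambda$, then $\delta t^2\le D$, and Eq. \eqref{Eq:early} gives $\|\tilde\theta\|\le D/\sqrt2+D/8<D$. A first visit to the sphere would therefore occur at a time $T>1/\lambda$. At that time $F\le C_*\delta D\,\ell(\rho)$, contrary to the hypothesis.
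\end{proof}

\subsection{Limitation of Linear Optimisers}
The next theorem shows that Eq. \eqref{Eq:Osgood} is necessary for every linear optimiser, whether or not it is passive.

\begin{thm}[Necessity]\label{Thm:N}
Let $\ell$ be a gauge and let $C_0\ge1$. Suppose that a linear optimiser satisfies
\begin{equation}\label{Eq:hyp}
f(\theta(t))-f_*\le C_0\left(\frac{R^2}{t^2}+\delta D\,\ell(D/\delta)\right)
\end{equation}
for all scalar objectives $f=\frac12\omega^2\theta^2$ with $0<\omega\le1$, all $\theta_0$ and all $|d|\le\delta$, whenever $D\ge\delta>0$ and $|\theta|\le D$ on $[0,t]$. Then $\ell$ satisfies Eq. \eqref{Eq:Osgood}.
\end{thm}

\begin{proof}
The idea is that robustness keeps the response bounded when the curvature is slightly complex. This restricts how fast the response can vary with the curvature near zero.

\emph{Exact gradients.} Let $H$ be the Volterra operator with kernel $h$. For $z\in\mathbb C$, let $X_z=\sum_{i\ge0}(-z^2H)^i1$ be the solution of $X_z=1-z^2HX_z$. For fixed $t$, the function $z\mapsto X_z(t)$ is entire and even, and $X_0=1$. For $0<|z|\le1$ and $\beta=2\kappa|z|$, we have
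\[
1+|z|^2\int_0^t\kappa(1+t-s)e^{\beta s}ds\le1+\left(\frac{|z|}2+\frac1{4\kappa}\right)(e^{\beta t}-1)\le e^{\beta t}.
\]
Induction on the partial sums therefore gives
\begin{equation}\label{Eq:type}
|X_z(t)|\le e^{2\kappa|z|t}\qquad\text{for }|z|\le1 .
\end{equation}
For real $\omega\in(0,1]$, $X_\omega$ is the trajectory with $\theta_0=1$ and $d=0$. Put $M=\max\{e^{2\kappa},\sqrt{2C_0}\}$. Letting $\delta\to0$ in Eq. \eqref{Eq:hyp}, and using Eq. \eqref{Eq:type} when $\omega t\le1$, gives
\begin{equation}\label{Eq:real}
|X_\omega(t)|\le M\min\left\{1,\frac1{\omega t}\right\}.
\end{equation}

\emph{Response to errors.} For $\theta_0=0$ and $|d|\le1$, the trajectory is $\theta=-G_\omega d$, where $G_\omega=(I+\omega^2H)^{-1}H$. Fix $T$ and let $\rho=\max\{1,\max_{[0,T]}|\theta|\}$. Then $\rho\le2C_0\omega^{-2}\ell(\rho)$. This is trivial if $\rho=1$, and otherwise it follows from Eq. \eqref{Eq:hyp} at a maximising time. Since $\ell(\rho)\le\rho^{1/4}$, we get $\rho\le C_1\omega^{-3}$ with $C_1=(2C_0)^{4/3}$. Hence $\ell(\rho)\le C_1^{1/4}\ell(\omega^{-3})$, and
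\[
\|G_\omega\|\le C_1\omega^{-2}\ell(\omega^{-3})
\]
in the supremum norm on $[0,T]$, uniformly in $T$. As $G_\omega$ is real, the same bound holds on complex functions.

Define $\zeta(\omega)=1/(4C_1\ell(\omega^{-3}))\le\frac14$. If $z=\pm\omega e^{i\varphi}$ with $|\varphi|\le\zeta(\omega)$, then $|z^2-\omega^2|\,\|G_\omega\|\le\frac12$. The identity $X_z=X_\omega-(z^2-\omega^2)G_\omega X_z$ and Eq. \eqref{Eq:real} now imply
\begin{equation}\label{Eq:cusp}
|X_z(t)|\le2M\qquad\text{for all such }z\text{ and all }t\ge0 .
\end{equation}

\emph{Extension to the disc.} We use an argument of Phragm\'en--Lindel\"of type on the domain
\[
\Omega=\left\{w:\ 0<|w|<1,\ |\arg w|<\frac\pi2-\zeta(|w|)\right\}.
\]
Define
\[
J(w)=\frac1{10}\int_0^1\frac{\zeta(\tau)}{\tau+w}\,d\tau,\qquad \Psi(w)=we^{-J(w)},\qquad \Lambda(\omega)=\frac1{40}\int_\omega^1\frac{\zeta(\tau)}{\tau}\,d\tau .
\]
The definition of a gauge gives $\zeta(\tau)\le\zeta(\omega)\max\{1,(\tau/\omega)^{3/4}\}$. For $w\in\overline\Omega\setminus\{0\}$ we have $|\tau+w|^2\ge\tau^2+|w|^2$, and therefore
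\[
|\operatorname{Im}J(w)|\le\frac{\zeta(|w|)}{10}\int_0^\infty\frac{\max\{1,s^{3/4}\}}{1+s^2}\,ds\le\frac{\zeta(|w|)}2 .
\]
It follows that $\operatorname{Re}\Psi>0$ on $\overline\Omega\setminus\{0\}$. By compactness, $\operatorname{Re}\Psi\ge m$ for some $m>0$ on the boundary arc $|w|=1$. Also, $\operatorname{Re}(\tau+w)^{-1}$ is nonnegative, and is at least $1/(4\tau)$ for $\tau\ge|w|$. Hence $|\Psi(w)|\le|w|e^{-\Lambda(|w|)}$, and $\Psi$ extends continuously to the origin.

The function $X_{iw}(t)\exp(-2\kappa t\Psi(w)/m)$ is holomorphic in $\Omega$ and continuous on $\overline\Omega$. By Eqs. \eqref{Eq:type} and \eqref{Eq:cusp}, its modulus is at most $2M$ on $\partial\Omega$, and hence in $\Omega$. Using evenness on $-i\Omega$ and Eq. \eqref{Eq:cusp} on the rest of the disc, we obtain
\begin{equation}\label{Eq:disc}
|X_z(t)|\le2M\exp\left(\frac{2\kappa}{m}\,t|z|\,e^{-\Lambda(|z|)}\right)\qquad\text{for }0<|z|<1 .
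\end{equation}

\emph{Conclusion.} Suppose that Eq. \eqref{Eq:Osgood} fails. The substitution $\rho=\tau^{-3}$ shows that $\Lambda(\omega)\to\infty$ as $\omega\to0$. Fix $N>5M$. For large $t$, Eq. \eqref{Eq:disc} gives $|X_z(t)-1|\le4M$ on the disc $|z|\le N^2/t$. The Schwarz lemma yields $|X_{N/t}(t)-1|\le4M/N$, whereas Eq. \eqref{Eq:real} gives $|X_{N/t}(t)|\le M/N$. Thus $1\le5M/N$, a contradiction.
\end{proof}

\begin{rem}
Taking $\ell\equiv1$ shows that no linear optimiser satisfies Eq. \eqref{Eq:main} with $\gamma=t^2/4$, even with larger constants. The restriction $D\ge r_0$ makes no difference here, because on quadratics $\theta_0$, $d$ and $D$ can be scaled together.
\end{rem}

\section{Extension to Discrete Time}
Suppose now that $\nabla f$ is $L$-Lipschitz and that the errors satisfy $\|d_k\|\le\delta$. Let $\gamma_0=0$, and define $\alpha_k>0$ and $\gamma_k$ by $\gamma_k=\gamma_{k-1}+\alpha_k=L\alpha_k^2$. Then $\sqrt{\gamma_k}-\sqrt{\gamma_{k-1}}\ge1/(2\sqrt L)$, so $\gamma_k\ge k^2/(4L)$. In this section subscripts count iterations. Starting from $x_0=v_0=0$, we compute
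\begin{equation}\label{Eq:alg}
\begin{aligned}
\eta_k&=\theta_0+\frac{v_{k-1}+\alpha_kx_{k-1}}{\gamma_k}, &\qquad u_k&=-\alpha_k\left[\nabla f(\eta_k)+d_k\right],\\
x_k&=\sigma_k(x_{k-1}+u_k), & v_k&=v_{k-1}+\alpha_kx_k,\qquad \theta_k=\theta_0+\frac{v_k}{\gamma_k}.
\end{aligned}
\end{equation}
Here $\sigma_k$ is the largest number in $[0,1]$ for which the resulting $x_k$ and $\theta_k$ satisfy
\[
\|x_k\|\le r_k\triangleq4\max_{i\le k}\|\theta_i-\theta_0\| .
\]
The value $0$ is always admissible, and finding the largest value requires only a scalar quadratic equation. With $\sigma_k=1$, Eq. \eqref{Eq:alg} is Nesterov's method \cite{Nesterov} with step size $1/L$. The only parameter is $L$.

\begin{thm}[Discrete Time]\label{Thm:D}
If $\|\theta_i-\theta_*\|\le D$ for $0\le i\le k$, where $k\ge1$, then
\[
f(\theta_k)-f_*\le\frac{2LR^2}{k^2}+38\,\delta D .
\]
The condition on the iterates holds for all $k$ if $D\ge2R$ and $f-f_*>38\delta D$ on the sphere $\|\theta-\theta_*\|=D$.
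\end{thm}

\begin{proof}
Fix $p$ and put $q=p-\theta_0$. We have $\theta_k-\eta_k=\frac{\alpha_k}{\gamma_k}(x_k-x_{k-1})$ and $\gamma_k\theta_k=\gamma_{k-1}\theta_{k-1}+\alpha_k(\theta_0+x_k)$. Smoothness and convexity at $\eta_k$ therefore give
\[
\gamma_kf(\theta_k)\le\gamma_{k-1}f(\theta_{k-1})+\alpha_kf(p)+\alpha_k\langle\nabla f(\eta_k),x_k-q\rangle+\tfrac12\|x_k-x_{k-1}\|^2 .
\]
Let $\nu_k=(1-\sigma_k)(x_{k-1}+u_k)$, so that $\alpha_k\nabla f(\eta_k)=x_{k-1}-x_k-\nu_k-\alpha_kd_k$. Substituting and summing yields the counterpart of Eq. \eqref{Eq:key}:
\begin{equation}\label{Eq:keyD}
\gamma_k\left[f(\theta_k)-f(p)\right]+\frac12\|x_k-q\|^2+\sum_{i=1}^k\langle\nu_i,x_i-q\rangle\le\frac12\|q\|^2+\delta\sum_{i=1}^k\alpha_i\|x_i-q\| .
\end{equation}
If $\sigma_i<1$, maximality and continuity imply $\|x_i\|=r_i$. As $\nu_i$ and $x_i$ are nonnegative multiples of the same vector, we always have
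\begin{equation}\label{Eq:nu}
\langle\nu_i,x_i-q\rangle\ge\|\nu_i\|\left(r_i-\|q\|\right).
\end{equation}

Let $k_1$ be the first index with $\sigma_{k_1}<1$, or $k_1=\infty$ if there is none. For $k<k_1$, Eq. \eqref{Eq:keyD} gives Eq. \eqref{Eq:before} with $\gamma_k$ and $r_k$ in place of $\gamma(t)$ and $r(t)$. If $k_1<\infty$, denote the values at $k_1$ by bars. Suppose first that $\bar r>0$. Taking $k=k_1$ in Eq. \eqref{Eq:keyD}, with $p=\bar\theta$ and then with $p=\theta_*$, gives
\[
\bar r+3\|\bar\nu\|\le5\delta\bar\gamma,\qquad
\bar\gamma\left[f(\bar\theta)-f_*\right]\le(\bar r+\|\bar\nu\|)R+\delta\bar\gamma(\bar r+R).
\]
These imply Eq. \eqref{Eq:switch}. Suppose next that $\bar r=0$, so that $\theta_1=\bar\theta=\theta_0$. The identity $\theta_1-\theta_0=x_1$ always forces $\sigma_1=1$, and hence $u_1=0$. Thus $\|\nabla f(\theta_0)\|\le\delta$ and $f(\bar\theta)-f_*\le\delta R$, so Eq. \eqref{Eq:switch} holds in this case too.

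For $k\ge k_1$, take $p=\bar\theta$. By Eq. \eqref{Eq:nu}, the sum on the left of Eq. \eqref{Eq:keyD} is nonnegative. Hence $f(\theta_k)-f(\bar\theta)\le\bar r^2/(32\bar\gamma)+\frac54\delta r_k$, and Eq. \eqref{Eq:after} follows with $r_k$ in place of $r(t)$. Since $R\le D$ and $r_k\le8D$, the first claim is proved.

For the second claim, suppose that $k$ is the first index with $D'\triangleq\|\theta_k-\theta_*\|\ge D$. Convexity along the ray from $\theta_*$ gives $f(\theta_k)-f_*>38\delta D'$. If $k\ge k_1$, this contradicts Eq. \eqref{Eq:after}. If $k<k_1$, Eq. \eqref{Eq:keyD} gives $D'\le\max_{i\le k}\|x_i-q_*\|\le R+2\delta\gamma_k$, as in the proof of Theorem \ref{Thm:NL}(ii). Thus $D'\le4\delta\gamma_k$, and Eq. \eqref{Eq:before} gives the contradiction $f(\theta_k)-f_*\le10\delta D'$.
\end{proof}

In particular, suppose that $D\ge2R$ and that the set $\{f\le f_*+\varepsilon\}$ lies in the open ball of radius $D$ about $\theta_*$. If $\delta\le\varepsilon/(76D)$, then every iterate with $k\ge2R\sqrt{L/\varepsilon}$ is $\varepsilon$-optimal. For this safeguarded form of Nesterov's method, the question raised in \cite{Berahas} therefore has a positive answer.

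\section{Conclusion}
This study showed that the rate guarantee of the passivity-based method can be kept under persistent gradient errors of unknown size. A leakage triggered by the distance already travelled attains an error floor of optimal order, in continuous and in discrete time, and it preserves the error-free bound. For linear optimisers, the attainable floors are characterised by the integral condition in Eq. \eqref{Eq:Osgood}, and each of them is attained by a passive generator with infinitely many states. The numerical constants in the floors were not optimised, and the adaptive control interconnection of \cite{Cho} was not considered.

\end{document}
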